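# Assortment Optimization with Inventories: A Complexity Dichotomy and a Barrier to Parallel Linear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the structure of customer choice can help in solving the choice-based linear program (CBLP). For substitutable choice models with consideration sets of bounded size, we prove a dichotomy. If every edge of the customers' sales polytopes changes at most two products, then $O(\log(1/\varepsilon))$ generalized flow computations of linear size solve the CBLP to relative accuracy $\varepsilon$. Every other model, on its own, encodes all of linear programming with linear overhead, even when all prices are equal. The multinomial logit (MNL) model with three considered products is of the second kind. For every model of that kind, a deterministic algorithm with polynomial work and parallel time polylogarithmic in the market size and $1/\varepsilon$ would imply EXP = PSPACE. This barrier also applies to general packing linear programs. Finally, the sales-based linear program under MNL is solvable in strongly polynomial time when customers consider two products, whereas such an algorithm for three products would give one for every linear program.

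## 1. Introduction

Online retailers decide which products to show to millions of customers who draw on the same inventories. The standard planning model is the choice-based linear program (CBLP). Under the MNL model and the generalized attraction model (GAM), it has a compact equivalent, the sales-based linear program (SBLP) of Gallego et al. (2015). The SBLP differs from an optimal transport problem by one family of ratio constraints.

This resemblance suggests that specialized methods should outperform general linear programming (LP) solvers. Zhu et al. (2026) pursue the idea with a parallel primal–dual method that updates $B$ of the $n$ customers at a time. For a smoothed objective, they report a contraction factor of $1-\Theta(B/n)$ per iteration. If such a rate held uniformly over instances and smoothing levels, the SBLP could be solved to high accuracy in nearly linear work and polylogarithmic parallel time. We therefore ask: *For which choice models does the CBLP have more structure than a general linear program, and how fast can a parallel method converge on it?*

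### 1.1. Our Contributions

Our first result is a *dichotomy*. Call a choice model *pairwise* if moving along any edge of its polytope of achievable sales changes at most two products. For pairwise models, we give a flow-based algorithm whose linear convergence rate depends only on the size of the consideration sets (Theorem 1). For any other model, every LP reduces in linear time to a market in which all customers follow that model (Theorem 2). MNL, GAM, nested logit and mixed logit are all in the second class once three products are considered.

Our second result is a *barrier to parallel linear convergence*. For every non-pairwise model, evaluating a Boolean circuit with $s$ gates reduces to approximating the revenue of a quasi-polynomial-size market within relative error of order $s^{-9}$ (Theorem 3). Unless all polynomial-time computation can be massively parallelized, parallel time must therefore grow as a power of $1/\varepsilon$. The result covers all algorithms, and it persists when customers far outnumber products. To our knowledge, it is new even for general packing LPs.

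Our third result sharpens the picture for MNL (Theorem 4). The reduction can preserve the dimensions of the LP while keeping all preference weights arbitrarily close to one. For strongly polynomial algorithms, the step from two to three considered products is the step from generalized flow to general LP.

### 1.2. Organization of the Paper

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 presents the dichotomy and the parallel barrier. Section 5 gives the extensions for MNL, and Section 6 concludes. The proofs are in the appendix.

## 2. Related Work

The CBLP is analyzed by Liu and van Ryzin (2008). Compact equivalents are known for the GAM (Gallego et al. 2015) and the Markov chain model (Feldman and Topaloglu 2017). Bront et al. (2009) show that column generation is NP-hard when overlapping segments see a common assortment. The difficulty studied here has a different source: each customer's problem has constant size, and only the inventories link the customers.

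Several special LPs are known to be as hard as general LP. They include two-commodity flow (Itai 1978, Ding et al. 2022), three-way transportation (De Loera and Onn 2006) and the relaxation of three-dimensional matching (Průša and Werner 2019). We borrow their device of expanding coefficients by repeated doubling. Generalized flow, in contrast, has a strongly polynomial algorithm (Dadush et al. 2024) and fast specialized solvers in the lossy case (Daitch and Spielman 2008).

Polyhedra whose edges have support at most two were studied by Fujishige et al. (2004), who relate them to submodular support functions. Baldwin and Klemperer (2019) describe substitutes through edge directions in a similar way. We reprove the implication that we need and combine it with a lattice interpolation argument of the kind used by Baker and Pixley (1975).

Packing LPs can be approximated in parallel time polynomial in $1/\varepsilon$ and the logarithm of their size (Luby and Nisan 1993). Diakonikolas and Kornowski (2026) make the dependence on $1/\varepsilon$ nearly linear. Solving them exactly is P-complete (Trevisan and Xhafa 1998), but exact hardness does not exclude parallel time polynomial in $\log(1/\varepsilon)$. Kyng et al. (2020) give conditional lower bounds on sequential time.

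The closest precedent for our barrier is Kalai et al. (2016). They use no-signaling proofs to show that LPs over a fixed polyhedron, not of packing type, are hard to approximate in small space. Our verification game uses the polynomial technique of Lund et al. (1992), Fortnow and Lund (1993) and Goldwasser et al. (2015). The link between such games and LPs is classical (Condon 1989). We add a game whose flow equations remain violated *on average* by $1/\mathrm{poly}(s)$, and an embedding that turns this violation into lost revenue.

## 3. Model Setup and Problem Formulation

Write $[k]=\{1,\dots,k\}$. A market has $n$ customers and $m$ products, and its size is $N=n+m$. Product $j$ has price $r_j\ge0$ and capacity $c_j\ge0$. Customer $i$ has arrival rate $\lambda_i>0$.

A *choice model* on $k$ slots has a nonempty family $\mathcal S\subseteq2^{[k]}$ of feasible assortments, closed under taking subsets. Each $S\in\mathcal S$ has a rational vector $\pi(S)\ge0$ of purchase probabilities, supported on $S$, with $\|\pi(S)\|_1\le1$. Throughout, models are *substitutable*:
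$$\pi_j(S)\ge\pi_j(S')\qquad\text{whenever } j\in S\subseteq S'\in\mathcal S.$$
Every random utility model has this property. Each customer has a choice model and fills its slots with distinct products, which form her consideration set. The *sales polytope* of a model is $P=\operatorname{conv}\{\pi(S):S\in\mathcal S\}$. The following fact is standard.

**Lemma 1.** *The polytope $P$ is downward closed: if $y\in P$ and $0\le y'\le y$, then $y'\in P$.*

### 3.1. CBLP

The CBLP offers assortment $S$ to customer $i$ for a time $x_i(S)\ge0$, with $\sum_Sx_i(S)=\lambda_i$. In terms of the sales vectors $y_i=\sum_Sx_i(S)\pi_i(S)$, regarded as vectors in $\mathbb R^m$, it reads
$$\mathrm{OPT}=\max\Big\{\sum_i r\cdot y_i\;:\;\sum_iy_i\le c,\quad y_i\in\lambda_iP_i\ \ \forall i\in[n]\Big\}.\tag{1}$$
A feasible solution is a *plan*. A plan *sells out* if $\sum_iy_i=c$.

In a *$\pi$-market*, every customer follows the model $\pi$, and all prices and arrival rates equal one. Such a market can sell out exactly when $\mathrm{OPT}=\|c\|_1$.

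### 3.2. SBLP

Under MNL with unrestricted assortments, $\pi_{ij}(S)=w_{ij}/(w_{i0}+\sum_{l\in S}w_{il})$ for $j\in S$. The SBLP describes $\lambda_iP_i$ by
$$y_{i0}+\sum_jy_{ij}=\lambda_i,\qquad 0\le \frac{y_{ij}}{w_{ij}}\le\frac{y_{i0}}{w_{i0}},$$
where $j$ ranges over the consideration set.

Eliminating $y_{i0}$ gives $(w_{i0}/w_{ij})\,y_{ij}+\sum_ly_{il}\le\lambda_i$, so the SBLP is equivalent to a packing LP. The same holds for the CBLP, because the empty assortment lets us write $\sum_Sx_i(S)\le\lambda_i$. The parallel packing algorithms of Section 2 thus apply to both.

### 3.3. Benchmark Problems

A *generalized flow problem* is an LP with bounds on its variables and at most two nonzero entries in each column of the remaining constraints. Dadush et al. (2024) solve such problems in strongly polynomial time.

A *box system* is
$$Ax=b,\qquad x\in[0,1]^\nu,\tag{2}$$
with integer data, $d$ rows and no zero column. We write $\|A\|=\sum_{\rho,v}|A_{\rho v}|$. The bit length $L$ is the sum of $\lceil\log_2(1+|a|)\rceil$ over the entries $a$ of $(A,b)$, and $H$ is the largest $|a|$. The system is *proper* if each equation, taken alone, has a solution in the cube.

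*Work* and *depth* mean total operations and parallel time on a PRAM whose word length is logarithmic in the work.

## 4. Methodology Framework and Analysis

### 4.1. The Pairwise Condition

**Definition 1.** A choice model is *pairwise* if the two endpoints of every edge of $P$ differ in at most two coordinates.

Every model on two slots is pairwise. So are independent demand, whose polytope is a box, and a customer who always buys something when she can, whose polytope is a simplex.

The MNL model with three products and all weights equal to one is not pairwise. At margins $(3,3,2)$, its optimal assortments are $\{1,2\}$ and $\{1,2,3\}$, with sales $(\frac13,\frac13,0)$ and $(\frac14,\frac14,\frac14)$. Raising the first margin through $3$ removes product 3 and so *increases* the sales of product 2. Products that are substitutes for the customer thus become complements for the seller. This behavior is typical.

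**Proposition 1.** *Let $T$ be a feasible assortment of three slots with $\pi_j(T)>0$ for all $j\in T$. Suppose that every $S\subsetneq T$ satisfies $\|\pi(S)\|_1<\|\pi(T)\|_1$ and $\pi_j(S)>\pi_j(T)$ for all $j\in S$. Then the model is not pairwise.*

The hypothesis holds for every random utility model that gives positive probability to all rankings of three products and the no-purchase option. It also holds for the GAM when the no-purchase weight is positive and shadow attractions are strictly below the nominal ones. Appendix EC.1 proves Lemma 1 and Proposition 1.

### 4.2. Pairwise Models: Reduction to Flows

For $y\in P$ and slots $j\ne l$, define the polygon of two-product exchanges
$$Q_{jl}(y)=\{y'-y:\ y'\in P,\ y'_h=y_h\text{ for all }h\ne j,l\}.$$

**Lemma 2.** *If a model on $k\ge2$ slots is pairwise, then $P-y\subseteq\sum_{j\ne l}Q_{jl}(y)$ for every $y\in P$. The Minkowski sum runs over ordered pairs.*

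Any change in a customer's sales therefore splits into exchanges that are each feasible on their own. Let $Q_{ijl}(y_i)$ denote these polygons for the polytope $\lambda_iP_i$.

> **Algorithm 1.** Start from $y=0$ and repeat:
>
> 1. Maximize $\sum_{i,j,l}r\cdot f_{ijl}$ subject to $f_{ijl}\in k^{-2}Q_{ijl}(y_i)$ and $\sum_iy_i+\sum_{i,j,l}f_{ijl}\le c$.
> 2. Set $y_i\leftarrow y_i+\sum_{j\ne l}f_{ijl}$ for every $i$.

**Theorem 1 (Flow Reduction).** *Fix $k\ge2$, and suppose that every customer has a pairwise model on at most $k$ slots. Step 1 of Algorithm 1 is a generalized flow problem of size $O(N)$, built with $O(N)$ arithmetic operations. After $t$ iterations, the algorithm holds a plan with revenue at least*
$$\big(1-(1-k^{-2})^t\big)\,\mathrm{OPT}.$$
*For $k=2$, problem (1) is itself a generalized flow problem of size $O(N)$.*

The rate does not depend on prices, capacities, choice probabilities or market size. The proofs of Lemma 2 and Theorem 1 are in Appendix EC.2.

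### 4.3. All Other Models: Universality

Fix a model $\pi$ that is not pairwise. After renumbering the slots, $P$ has an edge
$$E=\{u+te:\ t\in[0,1]\}\qquad\text{with } e_1,e_2,e_3\ne0.$$
A customer with sales $u+te$ is *at position $t$*. From here on, constants may depend on $\pi$.

Given a proper box system, we build a $\pi$-market. Split each entry $A_{\rho v}$ into $|A_{\rho v}|$ *occurrences*, each carrying the sign of the entry. An occurrence in column $v$ receives two customers, $o$ and $o'$, meant to be at positions $x_v$ and $1-x_v$. Each product is always placed in the same slot, which we call its *type*.

- **Twin products.** In each slot $j\notin\{1,3\}$, customers $o$ and $o'$ share a product of capacity $2u_j+e_j$.
- **Cycle products.** Arrange the occurrences of each column in a cycle. In slot 3, customer $o'$ shares a product of capacity $2u_3+e_3$ with the unprimed customer of the next occurrence.
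- **Row products.** Row $\rho$ has two products $\rho^+,\rho^-$ of type 1. For a positive occurrence, $o$ considers $\rho^+$ and $o'$ considers $\rho^-$. For a negative occurrence, the roles are reversed.

Let $d_\rho$ be the number of occurrences in row $\rho$, and let $\beta_\rho$ be $b_\rho$ plus the number of negative ones. The row capacities are
$$c(\rho^+)=d_\rho u_1+\beta_\rho e_1,\qquad c(\rho^-)=d_\rho u_1+(d_\rho-\beta_\rho)e_1.$$
Properness means $0\le\beta_\rho\le d_\rho$, so all capacities are nonnegative.

**Lemma 3.** *This market has $n=2\|A\|$ customers, $O(n+d)$ products and $\|c\|_1\le n$. Every solution of (2) gives a plan that sells out. Conversely, a plan that leaves a total of $\delta$ unsold gives a point $x\in[0,1]^\nu$ with*
$$\|Ax-b\|_1\le C\Delta\delta,\qquad \Delta=\max_v\sum_\rho|A_{\rho v}|,$$
*where $C$ depends only on $\pi$.*

Intuitively, the inventory is just large enough that selling it forces every customer onto $E$. Two slots then copy the variables, and a third adds them.

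**Theorem 2 (Universality).** *Fix any model $\pi$ that is not pairwise. From any box system, one can construct in $O(L)$ time a $\pi$-market of size $O(L)$ with the following properties.*

1. *Each product is considered by at most three customers, and all capacities lie in a finite set that depends only on $\pi$.*
2. *The market can sell out if and only if the system is solvable.*
3. *A plan leaving $\delta$ unsold gives, in $O(L)$ arithmetic operations, a point $x\in[0,1]^\nu$ with $\|Ax-b\|_1=O(L^3H^2\delta)$.*

*Every LP with integer data reduces to a box system whose bit length is linear in its own. Deciding whether a $\pi$-market can sell out is P-complete.*

For example, suppose that $(1-\varepsilon)$-optimal plans for $\pi$-markets can be found in time $N^a\,\mathrm{polylog}(N/\varepsilon)$, where $a\ge1$. Then every solvable box system can be solved to residual $\varepsilon$ in time $L^a\,\mathrm{polylog}(LH/\varepsilon)$. Appendices EC.3 and EC.4 prove Lemma 3 and Theorem 2.

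### 4.4. Parallel Computing

P-completeness alone does not rule out a fast, linearly convergent parallel method. In the usual LP encoding of a circuit, errors can double at every gate, so the hard instances require exponentially small $\varepsilon$. The next theorem needs only inverse-polynomial accuracy.

A *circuit* with $s$ gates defines bits $g_0=1$ and $g_t=1-g_{a_t}g_{b_t}$ for $t\in[s]$, where $a_t,b_t<t$. Deciding whether $g_s=1$ is P-complete (Greenlaw et al. 1995).

**Theorem 3 (Parallel Barrier).** *Fix any model $\pi$ that is not pairwise, and let $s$ be sufficiently large. A circuit with $s$ gates can be transformed, in depth $\mathrm{polylog}(s)$ and work $2^{O(\log^2s)}$, into a $\pi$-market such that*
$$g_s=1\ \Longrightarrow\ \mathrm{OPT}=\|c\|_1,\qquad\quad g_s=0\ \Longrightarrow\ \mathrm{OPT}\le(1-s^{-9})\,\|c\|_1.$$

**Corollary 1.** *Fix such a model $\pi$. Suppose that an algorithm with work $(N/\varepsilon)^{O(1)}$ approximates $\mathrm{OPT}$ within a factor $1-\varepsilon$ on $\pi$-markets whose numbers have $O(\log N)$ bits.*

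1. *If its depth is $\mathrm{polylog}(N/\varepsilon)$, then every problem in P can be solved in polylogarithmic depth and quasi-polynomial work. If the algorithm is deterministic, then EXP = PSPACE.*
2. *If its depth is $\varepsilon^{-o(1)}\mathrm{polylog}(N)$, then every problem in P can be solved in subpolynomial depth and quasi-polynomial work.*

*A randomized algorithm yields randomized algorithms with the same bounds.*

The proofs are in Appendix EC.5.

**Remark 1.** The markets in Theorem 3 are packing LPs with $O(N)$ nonzero entries. Corollary 1 therefore applies to every parallel solver for packing LPs. Since depth $\varepsilon^{-O(1)}\mathrm{polylog}(N)$ is achievable, a power of $1/\varepsilon$ is the right form of dependence unless the collapse in part 2 occurs.

## 5. Extensions

### 5.1. Extension 1: MNL with Arbitrary Weights

Theorem 2 fixes one model and pays for each bit of the LP. When the MNL weights are part of the input, they can carry the coefficients directly.

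**Theorem 4 (MNL Universality).** *Let (2) be proper and let $\gamma\in(0,1)$ be rational. Each of the following MNL markets, with unit prices, arrival rates and no-purchase weights, can be built in strongly polynomial time:*

1. *a market with $2\nu$ customers, $d+2$ products and all weights in $[1-\gamma,1+\gamma]$;*
2. *a market with two customers per nonzero entry of $A$, each considering three products.*

*Each market can sell out if and only if (2) is solvable, and a plan that sells out gives a solution by an affine map.*

*Hence a strongly polynomial algorithm for the SBLP on either class gives one for all linear programs. If every customer considers at most two products, the SBLP is solvable in strongly polynomial time.*

With three considered products, the SBLP thus captures the rational version of the ninth problem of Smale (1998). The proof is in Appendix EC.6.

### 5.2. Extension 2: Many Customers and Positive Weights

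Zhu et al. (2026) focus on markets in which $n\gg m$ and every customer considers every product. The barrier holds there as well.

**Corollary 2.** *For every fixed positive integer $a$, Corollary 1 remains true for algorithms that handle only MNL markets with $n\ge m^a$, unit prices and arrival rates, and $w_{ij}>0$ for all $i,j$.*

The proof is in Appendix EC.7.

## 6. Conclusions and Future Research

The edges of the sales polytope determine the structure of the CBLP. Edges that involve at most two products lead to generalized flows. A single edge that involves three suffices to express every linear program and to obstruct fast parallel convergence. For the standard choice models, guarantees that avoid these obstacles must use further properties of the data, such as randomness or good conditioning.

Our hardness results are worst-case reductions, and we prove no unconditional separation between generalized flow and general LP. Three questions remain. The first is whether the reduction in Theorem 3 can have polynomial size, which would base the barrier on NC ≠ P. The second is the correct exponent of $1/\varepsilon$. The third is the parallel complexity of the pairwise class.

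---

# Appendix: Omitted Proofs

## EC.1. Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Fix $p\in\mathbb R^k$. Let $p^+$ be its positive part and $J=\{j:p_j>0\}$. Substitutability gives $p\cdot\pi(S\cap J)\ge p^+\cdot\pi(S)$ for every $S\in\mathcal S$. Hence
$$\max_{v\in P}p\cdot v\ \ge\ p^+\cdot y\ \ge\ p\cdot y'.$$
No hyperplane separates $y'$ from $P$, so $y'\in P$. ∎

*Proof of Proposition 1.* Let $P_T=\operatorname{conv}\{\pi(S):S\subseteq T\}$. The points of $P$ supported on $T$ form a face that contains $P_T$. If $\pi(S')$ lies in this face, then $\pi(S')\le\pi(S'\cap T)$. Lemma 1, applied to the model restricted to $T$, then gives $\pi(S')\in P_T$. Thus the face equals $P_T$.

The point $\pi(T)$ uniquely maximizes total sales over $P_T$, so it is a vertex. It has a neighboring vertex $\pi(S)$ with $S\subsetneq T$. The difference $\pi(S)-\pi(T)$ is positive on $S$ and negative on $T\setminus S$, so it has three nonzero coordinates. ∎

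## EC.2. Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* Let $\sigma(p)=\max_{v\in P}p\cdot v$, and let $\mathbf 1_j$ be the $j$th unit vector.

**Step 1: Signs of edges.** If an edge direction has two nonzero coordinates, they have opposite signs. Otherwise, by Lemma 1, the edge would be the diagonal of a rectangle contained in $P$, and could not be a face.

**Step 2: $\sigma$ is submodular.** Fix $j\ne l$. Vectors that expose a face of dimension at least two lie in finitely many subspaces of codimension at least two. Vectors that expose an edge lie in finitely many hyperplanes. For almost every $p$, the line $p+\mathbb R\mathbf 1_l$ therefore contains no vector of the first kind and only finitely many of the second.

As $p_l$ increases along such a line, the maximizer $v(p)$ moves along edges, and each move strictly increases $v_l$. By the pairwise condition and Step 1, no move increases $v_j$. For $\alpha>0$ we have
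$$\sigma(p+\alpha\mathbf 1_j)-\sigma(p)=\int_0^\alpha v_j(p+t\mathbf 1_j)\,dt.$$
Fix $\alpha,\beta>0$. By Fubini's theorem, for almost every $p$ this difference does not increase when $p$ is replaced by $p+\beta\mathbf 1_l$. By continuity, the same holds for every $p$. Decreasing differences in all pairs of coordinates imply submodularity on $\mathbb R^k$ (Topkis 1978).

**Step 3: Interpolation.** The support function of $P-y$ is $\phi(p)=\sigma(p)-p\cdot y$. It is nonnegative and submodular. Writing $\wedge$ and $\vee$ for the coordinatewise minimum and maximum, we get
$$\max\{\phi(p\wedge p'),\ \phi(p\vee p')\}\le\phi(p)+\phi(p').\tag{3}$$

Fix $p$. By LP duality,
$$\max_{f\in Q_{jl}(y)}p\cdot f=\min\{\phi(p'):\ p'_j=p_j,\ p'_l=p_l\}.$$
Let $p^{jl}$ attain the minimum. The vector $\bigwedge_{l\ne j}p^{jl}$ is at most $p$ and agrees with $p$ in coordinate $j$. Therefore $p=\bigvee_j\bigwedge_{l\ne j}p^{jl}$. Repeated use of (3) gives
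$$\phi(p)\le\sum_{j\ne l}\phi(p^{jl}).$$
The right side is the support function of $\sum_{j\ne l}Q_{jl}(y)$ at $p$. Since $p$ was arbitrary, the inclusion follows. ∎

*Proof of Theorem 1.* By adding slots that never sell, filled with dummy products, we may assume that every model has $k$ slots.

The set $\lambda_iP_i-y_i$ is convex and contains $0$ and every $Q_{ijl}(y_i)$. There are fewer than $k^2$ ordered pairs, so each update stays in $\lambda_iP_i$. Step 1 enforces the capacities.

Let $y^*$ be optimal. By Lemma 2, $(y_i^*-y_i)/k^2$ is a sum of vectors $f_{ijl}\in k^{-2}Q_{ijl}(y_i)$. These vectors respect the capacities because $y+(y^*-y)/k^2$ does. Each iteration thus closes at least a fraction $k^{-2}$ of the revenue gap.

It remains to write Step 1 as a generalized flow problem. The substitution $\xi=f_{ijl}+k^{-2}(y_{ij},y_{il})$ turns $k^{-2}Q_{ijl}(y_i)$ into a downward-closed polygon in $\mathbb R^2_+$. Its undominated boundary is a concave path, possibly a single point. Let the path start at $v^0$ and have edge vectors $v^1,\dots,v^h$, each pointing right and down. The polygon equals
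$$\Big\{\xi\ge0:\ \xi\le v^0+\sum_{a=1}^h\theta_av^a\ \text{ for some }\theta\in[0,1]^h\Big\}.$$
Indeed, for a given first coordinate, using the edges in their boundary order maximizes the second coordinate.

Each $\theta_a$ appears only in the two inequalities of this description. Each coordinate of $\xi$ appears in one of them and in one capacity constraint. Every column therefore has at most two nonzero entries. Since $P_i$ has at most $2^k$ vertices, each polygon has bounded complexity and takes $O(1)$ operations to compute.

For $k=2$, apply the same description directly to the polygons $\lambda_iP_i$. ∎

## EC.3. Proof of Lemma 3

The numbers of customers and products follow from the construction. The products of type $j$ have total capacity $n(u_j+e_j/2)$. Hence $\|c\|_1=n\|u+e/2\|_1\le n$.

**From solutions to plans.** Given a solution $x$, put each pair $o,o'$ in column $v$ at positions $x_v,1-x_v$. The twin and cycle products sell out. The positions of the customers who consider $\rho^+$ sum to $\beta_\rho$, and those for $\rho^-$ sum to $d_\rho-\beta_\rho$. So the row products sell out too.

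**From plans to solutions.** Choose $p$ whose maximizers over $P$ are exactly $E$, and put $\sigma=p\cdot u=p\cdot(u+e/2)$. Weight each product of type $j$ by $p_j$. The weighted total capacity is then $n\sigma$. A plan leaving $\delta$ unsold therefore satisfies
$$\sum_i(\sigma-p\cdot y_i)\le\|p\|_\infty\,\delta,$$
where $y_i$ is indexed by slots. Each term on the left is nonnegative.

Let $\eta>0$ be the minimum of $\sigma-p\cdot v$ over vertices $v\notin E$. Write $y_i$ as a convex combination of vertices. The weight outside $E$ is at most $(\sigma-p\cdot y_i)/\eta$. Moving that weight to $u$ changes $y_i$ by at most twice as much in $\ell_1$ norm. If $u+t_ie$ is an $\ell_1$-nearest point of $E$ to $y_i$, it follows that
$$\sum_i\|y_i-u-t_ie\|_1\le C_1\delta,\qquad C_1=2\|p\|_\infty/\eta.$$

Now place every customer at position $t_i$. Total sales then differ from $c$ by at most $(1+C_1)\delta$ in $\ell_1$ norm. For a product of type 2, a product of type 3 and a product $\rho^+$, the discrepancy is $|e_2|$, $|e_3|$ and $|e_1|$ times the residual of the respective equation
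$$t_o+t_{o'}=1,\qquad t_{o'}+t_{\mathrm{next}(o)}=1,\qquad\sum_{i\text{ considers }\rho^+}t_i=\beta_\rho.\tag{4}$$
The absolute residuals of (4) thus sum to at most $C\delta$, where $C=(1+C_1)/\min_{j\le3}|e_j|$.

For each column $v$, set $x_v=t_o$ for one of its occurrences $o$. Let $R_v$ be the total absolute residual of the first two kinds of equation in that column. Going around the cycle shows that every position in the column is within $R_v$ of its intended value, $x_v$ or $1-x_v$. The column supplies at most $\Delta$ terms to equations of the third kind. If these have total absolute residual $R'$, then
$$\|Ax-b\|_1\le R'+\Delta\sum_vR_v\le C\Delta\delta.\qquad∎$$

## EC.4. Proof of Theorem 2

**Step 1: Small coefficients.** Discard equations of the form $0=0$. Let $K=\lceil\log_2(LH)\rceil$, so that $K=O(L)$. We build a new system with all variables in $[0,1]$.

- Impose $\tau_0=1$ and $\tau_{h-1}=2\tau_h$ for $h\in[K]$. Write $\tau=\tau_K$.
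- For each original variable, introduce $\xi_v,\bar\xi_v$ with $\xi_v+\bar\xi_v=\tau$.
- Encode each row of $A\xi-b\tau=0$ as follows. For each nonzero coefficient $a$, double its variable $\lfloor\log_2|a|\rfloor$ times, using new variables. Add the multiples in the binary expansion of $|a|$, one at a time, to a positive or a negative running sum according to the sign of $a$. Equate the two final sums, reading an empty sum as zero.

There are $O(L)$ equations. Each has one of the forms $v=0$, $v=1$, $v=v'$, $v=2v'$ or $v=v'+v''$. The system is proper and has $d_\rho\le3$, so the construction of Section 4.3 gives a market of size $O(L)$ with property 1.

If $x$ solves (2), set $\xi=2^{-K}x$. All multiples and running sums are at most $LH2^{-K}\le1$. The new system is then solvable, and the market can sell out.

**Step 2: Error bound.** Suppose that a point of the cube satisfies the new equations with total absolute residual $R$. Then $|\tau-2^{-K}|\le R$ and $\xi_v\le2^{-K}+2R$.

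Each entry of $A\xi-b\tau$ is a linear combination of the residuals of the equations built for its row, with coefficients at most $H$ in absolute value. Hence $\|A\xi-b\tau\|_1\le HR$. Put $x_v=\min\{1,2^K\xi_v\}$. Using $\|A\|+\|b\|_1\le LH$ and $2^K\le2LH$, we obtain
$$\|Ax-b\|_1\le2^K\big(H+\|b\|_1+2\|A\|\big)R\le6L^2H^2R.$$
Lemma 3 supplies such a point with $R=O(L\delta)$. This proves property 3, and the case $\delta=0$ completes property 2.

**Step 3: General LPs.** Primal feasibility, dual feasibility and equality of the objectives form an integer system $M\xi=g$, $\xi\ge0$. Its bit length $L'$ is linear in that of the LP, and its solutions give the optimal primal–dual pairs.

If this system is solvable, Cramer's rule gives a basic solution with entries at most
$$U=\prod_a(1+|a|)\le2^{L'},\tag{5}$$
where $a$ runs over the entries of $(M,g)$. Solvability is therefore equivalent to that of the box system $Mx=g\tau$, in which $\tau=2^{-L'}$ is enforced by $L'$ halving equations. This box system has bit length $O(L')$, and $\xi=x/\tau$ recovers a solution.

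All these constructions can be carried out in logarithmic space, since they only copy bits and maintain counters. LP feasibility is P-complete (Greenlaw et al. 1995), and selling out is itself an LP feasibility problem. It is therefore P-complete. ∎

## EC.5. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* We construct a game in which a false assertion is very likely to remain false, write down its flow equations, and apply Lemma 3.

Let $\ell=\lceil\log_2(s+1)\rceil$ and $T=s(\ell+2)+1$. Choose a prime $q\in[2T,4T]$, and let $\mathbb F$ be the field with $q$ elements. Identify each index $t\in\{0,\dots,s\}$ with its binary expansion in $\{0,1\}^\ell\subseteq\mathbb F^\ell$. Define
$$\chi_t(z)=\prod_{h:\,t_h=1}z_h\prod_{h:\,t_h=0}(1-z_h),\qquad V_t(z)=\sum_{t'=0}^tg_{t'}\,\chi_{t'}(z).$$
Each $V_t$ is affine in each coordinate. Moreover, $V_t(t')=g_{t'}$ for $t'\le t$, and $V_t=V_{t-1}+g_t\chi_t$.

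**Step 1: The game.** States are arranged in layers $0,\dots,T$. A state consists of a point $z\in\mathbb F^\ell$ and at most three field elements, and each layer contains all states of the form specified for it. Every state makes an assertion, and we call the state true or false accordingly. The assertions are used only in the analysis.

A state $(z)$ in layer 0 asserts that $g_s=1$. A move chooses $v\in\mathbb F$ and leads to $(z,v)$. Stages $t=s,s-1,\dots,1$ follow, each with $\ell+2$ moves. Stage $t$ starts at a state $(z,v)$ that asserts $V_t(z)=v$. For $t=s$, this state also asserts $g_s=1$.

- *Opening move.* Choose bits $\alpha,\beta$, subject to $\alpha\beta=0$ when $t=s$. The next state is
$$(z;v_1,v_2,v_3)=\big(z;\ v-(1-\alpha\beta)\chi_t(z),\ \alpha,\ \beta\big).$$
It asserts $V_{t-1}(z^i)=v_i$ for $i=1,2,3$, where $z^1=z$, $z^2=a_t$ and $z^3=b_t$.

- *Merging moves $h=1,\dots,\ell$.* Choose slopes $\kappa\in\mathbb F^3$. A uniformly random $\zeta\in\mathbb F$ is then drawn. Each $v_i$ becomes $v_i+\kappa_i(\zeta-z^i_h)$, after which coordinate $h$ of all three points becomes $\zeta$. The new state asserts $V_{t-1}(z^i)=v_i$ for the updated points and values.

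  Only $z=z^1$ needs to be stored. After move $h$, the points $z^2$ and $z^3$ agree with $z$ in the first $h$ coordinates, and with $a_t$ and $b_t$ in the others.

- *Closing move.* The three points now coincide. If $v_1=v_2=v_3$, there is one move, leading to $(z,v_1)$. Otherwise there is no move.

A state $(z,v)$ in layer $T$ asserts $V_0(z)=v$. It has one exit move if $v=\chi_0(z)$, and no move otherwise. The states, moves and transition probabilities depend only on the wiring of the circuit, so they can be listed without evaluating it.

**Step 2: Two properties of the game.**

(a) *If $g_s=1$, each layer has exactly one true state for each $z$, and this state has a move all of whose successors are true.*

To see this, choose $v=V_s(z)$ in layer 0. In an opening move, choose $\alpha=g_{a_t}$ and $\beta=g_{b_t}$. In a merging move, choose the actual slopes of $V_{t-1}$ in coordinate $h$ at the three points. The closing and exit moves are available at true states.

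(b) *Before layer $T$, every move from a false state leads to a false state with probability at least $1-1/q$. False states in layer $T$ have no move.*

This is immediate for layer 0, for closing moves and for layer $T$. If an opening move leads to a true state, then $\alpha=g_{a_t}$ and $\beta=g_{b_t}$. It follows that $1-\alpha\beta=g_t$ and $v=V_t(z)$, and that $g_s=1$ when $t=s$. The preceding state was therefore true.

For a merging move, choose $i$ with $v_i\ne V_{t-1}(z^i)$. The affine function $\zeta\mapsto v_i+\kappa_i(\zeta-z^i_h)$ differs at $\zeta=z^i_h$ from the restriction of $V_{t-1}$ to the line through $z^i$ in direction $h$. Two distinct affine functions agree in at most one point, which proves (b).

**Step 3: The box system.** Introduce a variable $x(\omega,\mu)\in[0,1]$ for each state $\omega$ and each move $\mu$ available there. Put $\mathrm{out}(\omega)=\sum_\mu x(\omega,\mu)$. Put $\mathrm{in}(\omega)=1$ in layer 0, and in later layers put
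$$\mathrm{in}(\omega)=\sum_{\omega',\mu}x(\omega',\mu)\Pr(\omega\mid\omega',\mu).$$
For every state, impose
$$q\,\big(\mathrm{out}(\omega)-\mathrm{in}(\omega)\big)=0.\tag{6}$$

All transition probabilities lie in $\{0,1/q,1\}$, so the data are integers. The system is proper: an equation in layer 0 is solved by setting one variable to 1, and the others are homogeneous.

A layer has at most $q^{\ell+3}$ states, and a state has at most $q^3$ moves. Since $T+1\le q$, there are at most $q^{\ell+7}$ columns. Each column has weight $q$ in its own equation and total weight at most $q$ in the equations of its successors. Thus
$$\Delta\le2q,\qquad\|A\|\le2q^{\ell+8}.$$

*Suppose that $g_s=1$.* Assign 1 to the moves in (a) and 0 to all others. False states then have no inflow or outflow. After a deterministic move, a true state receives 1 from the true state with the same $z$. After merging move $h$, it receives $1/q$ from each of the $q$ true states whose points agree with its own outside coordinate $h$. Hence (6) holds.

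*Suppose that $g_s=0$,* and let $x$ be any point of the cube. Let $B_\tau$ be the total outflow of the false states in layer $\tau$. Let $R_\tau$ be the sum of $|\mathrm{out}-\mathrm{in}|$ over that layer. All states in layer 0 are false, so (b) gives
$$B_0\ge q^\ell-R_0,\qquad B_{\tau+1}\ge(1-1/q)B_\tau-R_{\tau+1},\qquad B_T=0.$$
Consequently
$$\sum_\tau R_\tau\ge(1-1/q)^Tq^\ell\ge(1-T/q)\,q^\ell\ge q^\ell/2.$$
Every point of the cube therefore has $\|Ax-b\|_1\ge q^{\ell+1}/2$.

**Step 4: The market.** Apply Lemma 3. The market has size $q^{\ell+O(1)}=2^{O(\log^2s)}$, and $\|c\|_1\le4q^{\ell+8}$. If $g_s=1$, it can sell out. If $g_s=0$, the unsold amount $\delta$ of any plan satisfies $2Cq\delta\ge q^{\ell+1}/2$. Hence
$$\frac{\delta}{\|c\|_1}\ge\frac1{16Cq^8}\ge s^{-9}$$
for large $s$, because $q=O(s\log s)$.

The prime is found by parallel trial division. Each transition takes $O(\ell)$ field operations, and all transitions can be computed independently. Sorting and prefix sums then produce the occurrences, cycles and capacities. This takes depth $\mathrm{polylog}(s)$ and work $2^{O(\log^2s)}$. All numbers in the market have $O(\log N)$ bits. ∎

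*Proof of Corollary 1.* Pad the circuit if necessary, and run the algorithm on the market of Theorem 3 with $\varepsilon=s^{-9}/4$. Its output separates the two cases. The total work is $2^{O(\log^2s)}$. The depth is $\mathrm{polylog}(s)$ in part 1 and $s^{o(1)}$ in part 2. Every problem in P reduces to circuit evaluation in polylogarithmic depth and polynomial work, which gives the claimed algorithms.

A deterministic PRAM computation with polylogarithmic depth and quasi-polynomial work can be simulated in polylogarithmic space, by the standard simulation of parallel time by space (see Greenlaw et al. 1995). In the deterministic case of part 1, P is thus contained in polylogarithmic space.

Now pad the inputs of any language in EXP to exponential length, so that the padded language is in P. Its polylogarithmic-space algorithm can be run without writing down the padding, and uses space polynomial in the original length. Hence EXP = PSPACE. ∎

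## EC.6. Proof of Theorem 4

Consider an MNL customer with no-purchase weight 1. She has a set $J$ of *main* products with positive weights of total $W$, and one *extra* product of weight 1. Put $\sigma=W/(W+1)$. Let $p$ equal 1 on $J$ and $\sigma$ on the extra product. Then
$$p\cdot\pi(S)-\sigma=\frac{(1-\sigma)\,w(S\cap J)-\sigma}{1+w(S)}\le0,$$
with equality exactly when $S\supseteq J$. So $p\cdot y\le\sigma$ on her sales polytope, with equality exactly on the segment
$$y_j=w_j(t_0+\vartheta x)\quad(j\in J),\qquad y_{\rm extra}=t_0(1-x),\qquad x\in[0,1].\tag{7}$$
Here $t_0=1/(W+2)$ and $\vartheta=t_0/(W+1)$. If all customers have the same $W$, agree on which products are main, and $p\cdot c=n\sigma$, then selling out forces each of them onto her segment (7).

**Market 1.** Append $\nu$ zero columns to $A$, and create one customer per column. Let $\alpha=\gamma/\|A\|$. There is one extra product, and there are $d+1$ main products with weights
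$$w_{ij}=1+\alpha A_{ji}\quad(j\le d),\qquad w_{i,d+1}=1-\alpha\sum_{j\le d}A_{ji}.$$
These weights lie in $[1-\gamma,1+\gamma]$ and sum to $W=d+1$. Put $b_{d+1}=-\sum_{j\le d}b_j$, and set
$$c_j=t_0\sum_iw_{ij}+\vartheta(\nu+\alpha b_j)\quad(j\le d+1),\qquad c_{\rm extra}=\nu t_0.$$
Properness gives $\|b\|_1\le\|A\|$ for the original right-hand side, so the capacities are positive. Since $\sigma t_0=W\vartheta$, we have $p\cdot c=2\nu W(t_0+\vartheta)=2\nu\sigma$.

A plan therefore sells out exactly when it has the form (7) with
$$\sum_ix_i=\nu,\qquad\sum_iw_{ij}x_i=\nu+\alpha b_j\quad(j\le d+1).$$
These conditions are equivalent to $\sum_ix_i=\nu$ and $Ax=b$. Any solution $x$ of (2) extends to them by assigning $1-x$ to the appended columns.

**Market 2.** Scale each nonzero row so that its coefficients have absolute value at most 1. Use the construction of Section 4.3 with three slots and one occurrence per nonzero entry. If the entry has absolute value $a$, both of its customers have weights $(a,\,2-a,\,1)$ on their row, twin and cycle products.

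Here $W=2$, the cycle products are the extra ones, and (7) reads
$$y=\Big(\frac{a(3+x)}{12},\ \frac{(2-a)(3+x)}{12},\ \frac{1-x}{4}\Big).$$
Give each twin product capacity $7(2-a)/12$ and each cycle product capacity $1/4$. Let $d_\rho$ be the sum of the values $a$ in row $\rho$. Let $\beta_\rho$ be $b_\rho$ plus their sum over the negative entries. Set
$$c(\rho^+)=\frac{3d_\rho+\beta_\rho}{12},\qquad c(\rho^-)=\frac{4d_\rho-\beta_\rho}{12}.$$

Each occurrence contributes
$$\frac{7a}{12}+\frac{7(2-a)}{12}+\frac23\cdot\frac14=\frac43=2\sigma$$
to $p\cdot c$. Selling out therefore forces (7). Given (7), the twin and cycle products sell out exactly when the positions in each column alternate between some $x_v$ and $1-x_v$. The row products then sell out exactly when $Ax=b$.

**Strong polynomiality.** Both constructions use polynomially many arithmetic operations on numbers of polynomial length. Given an LP, clear denominators and form the system $M\xi=g$, $\xi\ge0$ of Appendix EC.4. The bound $U$ in (5) takes one multiplication per entry and has linear bit length.

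The system is solvable exactly when the box system $UMx=g$ is. If the latter is not proper, it is unsolvable. Otherwise, either market decides it and supplies a solution if one exists. If there is no optimal pair, one further call, on the primal constraints alone, distinguishes infeasibility from unboundedness.

The statement for two products follows from Theorem 1 and Dadush et al. (2024). ∎

## EC.7. Proof of Corollary 2

Apply Theorem 3 to the MNL model with three products and unit weights, using the edge from Section 4.1. Then $\|c\|_1=17n/24\ge n/2$.

Give every previously unconsidered product the weight $\theta=s^{-9}/(16m)$. For each customer and assortment, this changes the vector of purchase probabilities by at most $2m\theta$ in $\ell_1$ norm. By Lemma 1, a market with unit prices and arrival rates has
$$\mathrm{OPT}=\max_{y_i\in P_i}\ \sum_j\min\Big\{c_j,\ \sum_iy_{ij}\Big\}.$$
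The optimum therefore changes by at most $2m\theta n\le s^{-9}\|c\|_1/4$. It is now at least $(1-s^{-9}/4)\|c\|_1$ when $g_s=1$, and at most $(1-3s^{-9}/4)\|c\|_1$ when $g_s=0$. Accuracy $\varepsilon=s^{-9}/4$ still separates these cases.

Finally, replace each customer by $m^a$ copies and multiply all capacities by $m^a$. By convexity, this multiplies the optimum by $m^a$. The market now has at least $m^a$ customers, and its size is still $2^{O(\log^2s)}$. The proof of Corollary 1 applies unchanged. ∎
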